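# A Short Proof of the Tensor Programs Master Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang's Master Theorem gives the infinite-width limit of any computation built from Gaussian matrices, their transposes, and coordinatewise nonlinearities. The nonlinearities need only be measurable and polynomially bounded, and this generality accounts for most of the length of the original proof. We give a short, self-contained proof of the full statement. It maintains one invariant: after a Gram–Schmidt change of variables, an event involving at most $n^{1-\varepsilon}$ of the $n$ coordinates has superpolynomially small probability whenever it does for iid Gaussians. The invariant passes through a matrix multiplication by Cauchy–Schwarz, and it implies both the law of large numbers and rank stability. We also obtain the rate $n^{-1/2+\varepsilon}$, the convergence in mean conjectured by Yang, and the Free Independence Principle for unbounded diagonal matrices.

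## 1 Introduction

A randomly initialized neural network computes by alternating two operations: multiplying by a random matrix, and applying a function to each coordinate. Backpropagation reuses the same matrices, transposed. The *Master Theorem* of Yang [15] says that, at large width, the coordinates of all the resulting vectors average like iid copies of explicit random variables. The Free Independence Principle and the Jacobian spectrum calculations of [15] follow from it. This paper gives a simpler proof of that theorem, with no additional hypotheses.

### 1.1 Where the Difficulty Lies

For Lipschitz nonlinearities, one can couple the computation to an iid model and track the Euclidean error [12]. The Master Theorem assumes neither continuity nor nondegeneracy, which creates two problems.

**Small errors can be detected.** Given the past, a new vector $Wx$ is Gaussian, but with weakly correlated coordinates and slightly perturbed parameters. A measurable test function can distinguish two arbitrarily close vectors, so Euclidean closeness to an iid vector is of no use.

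**Zero must be exactly zero.** Suppose the limit of $x$ is $0$. A single nonzero coordinate of $x$ can make every coordinate of $Wx$ nonzero, and the test function $\mathbf 1\{t\ne0\}$ sees this. So linear relations that hold in the limit must hold exactly at finite width. This property is called *rank stability*.

The proof in [15, Appendices K–L] handles the first problem with Hermite expansions, bounds on the correlations in a projection matrix, and Gaussian smoothing estimates. It handles the second by a simultaneous induction on a "core set" with three further properties.

### 1.2 Comparing Laws on Blocks of Coordinates

We solve both problems by comparing probability measures, which is insensitive to the regularity of the functions involved. This cannot be done on all $n$ coordinates at once. For example, the vectors $v$, $y=Wv$, $x=W^\top y$ satisfy $v^\top x=\|y\|^2$, so their joint law is singular with respect to the iid model.

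On a block of $n^{1-\varepsilon}$ coordinates, however, the conditional law of each new Gaussian vector has a density of bounded $L^2$ norm. Very unlikely events therefore stay very unlikely. Large blocks then give the law of large numbers, and blocks of size one give rank stability.

**Summary of Our Contributions.**

1. We prove the Master Theorem [15, Theorem 2.10] in full, with a rate (Theorem 2.4). The whole proof is in Appendices A and B, and it uses only elementary probability and linear algebra.
2. We deduce convergence in $L^p$ (Corollary 2.5), which proves [15, Conjecture A.4].
3. We deduce the Free Independence Principle without its boundedness assumption (Theorem 3.1).

## 2 Netsor⊤ and Its Master Theorem

We recall the setting of [15]. Call a function $f:\mathbb R^k\to\mathbb R$ *tame* if it is Borel and $|f(u)|\le K(1+\|u\|)^K$ for some $K$. Tame functions are closed under sums, products and composition.

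**Definition 2.1.** A Netsor⊤ program starts from a finite set $\mathcal V$ of vectors in $\mathbb R^n$ and a finite set $\mathcal W$ of $n\times n$ matrices. Let $\mathcal A$ be the set of symbols $W$ and $W^\top$ for $W\in\mathcal W$. The program is a finite list of lines, independent of $n$. Each line produces a vector from earlier ones in one of two ways.

- **Nonlin.** $\phi(x^1,\dots,x^k)$, with $\phi:\mathbb R^k\to\mathbb R$ applied coordinatewise.
- **MatMul.** $Ax$, with $A\in\mathcal A$.

**Setup 2.2.** Each $W\in\mathcal W$ has iid $\mathcal N(0,\sigma_W^2/n)$ entries, and we set $\sigma_{W^\top}=\sigma_W$. The slices $(v_\alpha)_{v\in\mathcal V}$, $\alpha\in[n]$, are iid copies of a Gaussian vector $Z^{\mathcal V}=(Z^v)_{v\in\mathcal V}$, which may be degenerate or have nonzero mean. The matrices and the slices are mutually independent. The joint law across different $n$ is arbitrary.

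> **Box 1: The limit variables.** Starting from $Z^{\mathcal V}$, each vector $x$ is assigned a random variable $Z^x$.
>
> **ZNonlin.** $Z^{\phi(x^1,\dots,x^k)}=\phi(Z^{x^1},\dots,Z^{x^k})$.
>
> **ZMatMul.** $Z^{Ax}=\hat Z^{Ax}+\dot Z^{Ax}$, where the two terms are as follows.
>
> **ZHat.** For each $A\in\mathcal A$, the variables $\hat Z^{Ax}$ form a centered Gaussian family with $\mathbb E\,\hat Z^{Ax}\hat Z^{Ay}=\sigma_A^2\,\mathbb E\,Z^xZ^y$. These families, one per symbol $A$, are independent of each other and of $Z^{\mathcal V}$.
>
> **ZDot.** Let $A^\top y^1,\dots,A^\top y^s$ be the products with $A^\top$ computed before $Ax$. Put $C_{lm}=\mathbb E\,Z^{y^l}Z^{y^m}$ and $b_l=\mathbb E\,\hat Z^{A^\top y^l}Z^x$. Then $\dot Z^{Ax}=\sum_l(C^+b)_l\,Z^{y^l}$, where $C^+$ is the pseudoinverse.

**Remark 2.3.** This is the general, derivative-free form of ZDot from [15, Remark 2.12]. When Stein's lemma applies, it equals $\sigma_A^2\sum_l Z^{y^l}\,\mathbb E[\partial Z^x/\partial\hat Z^{A^\top y^l}]$. Products computed later than $x$ may be left off the list without changing $\dot Z^{Ax}$; see Appendix B.3.

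**Theorem 2.4 (Master Theorem).** *Fix a Netsor⊤ program with tame nonlinearities, sampled as in Setup 2.2. For any vectors $h^1,\dots,h^m$ of the program and any tame $\psi$,*

$$
\Delta_n:=\frac1n\sum_{\alpha=1}^n\psi(h^1_\alpha,\dots,h^m_\alpha)-\mathbb E\,\psi(Z^{h^1},\dots,Z^{h^m})\ \longrightarrow\ 0\quad\text{almost surely.}
$$

*Moreover, $\Pr(|\Delta_n|>n^{-1/2+\varepsilon})=O(n^{-D})$ for all $\varepsilon,D>0$.*

The first assertion is the theorem of [15]. The exponent $1/2$ in the second is optimal, by the central limit theorem for an initial vector.

**Corollary 2.5 (Convergence in Mean).** *For all $p\ge1$ and $\varepsilon>0$, we have $\|\Delta_n\|_{L^p}=O(n^{-1/2+\varepsilon})$. For any $\sigma$-algebras $\mathcal B_n$, we have $\mathbb E[\Delta_n\mid\mathcal B_n]\to0$ almost surely and in $L^p$.*

The proof is in Appendix C.

## 3 The Free Independence Principle

Given a program $\pi$, let $\mathcal D(\pi)$ be the algebra of matrices $\operatorname{Diag}(\psi(x^1,\dots,x^k))$, where $\psi$ is tame and the $x^i$ are vectors of $\pi$.

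**Theorem 3.1.** *Let $\pi$ be as in Theorem 2.4. The collections $\{W,W^\top\}$, $W\in\mathcal W$, and $\mathcal D(\pi)$ are almost surely asymptotically free. That is, if each of $B_1,\dots,B_t$ is a fixed polynomial in one collection, and consecutive $B_i$ come from different collections, then*

$$
\tfrac1n\operatorname{tr}\Big[\big(B_t-\tfrac1n\operatorname{tr}(B_t)I\big)\cdots\big(B_1-\tfrac1n\operatorname{tr}(B_1)I\big)\Big]\to0\quad\text{almost surely.}
$$

For bounded $\psi$ this is [15, Theorem 4.2], and the extension to tame $\psi$ is conjectured there. The proof is in Appendix D.

## 4 Proof Sketch of the Master Theorem

**Orthonormalize the program.** For each $A$, apply Gram–Schmidt to the limits $Z^x$ of the vectors that $A$ multiplies. Multiply $A$ by the resulting combinations, and subtract the $\dot Z$ terms. This produces vectors $\xi^1,\dots,\xi^M$ whose predicted limits are iid standard Gaussians. For example, $v,\ Wv,\ W^\top Wv$ become $v,\ Wv,\ W^\top Wv-v$ when all variances are normalized to one.

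**Propagate one invariant.** The invariant is that any $n^{1-\varepsilon}$ rows of the array $\xi$ avoid every event that iid Gaussian rows avoid, up to superpolynomially small probabilities. If it holds for $\xi^1,\dots,\xi^{k-1}$, then all their empirical averages are within about $n^{-1/2}$ of their limits. Consequently $\xi^k$ is conditionally Gaussian, with mean entries of size about $n^{-1/2}$ and covariance close to $I$. On a block of $n^{1-\varepsilon}$ rows these errors add up to about $n^{-\varepsilon/2}$. Cauchy–Schwarz then extends the invariant to $\xi^k$.

**Discard the degenerate lines.** If a Gram–Schmidt residual vanishes almost everywhere, the invariant for single rows shows that the corresponding vector is exactly zero. So every vector of the original program is a coordinatewise function of $\xi$.

## 5 Related Works

**The Master Theorem.** A version with a rank assumption appeared in [14], and [15] removed that assumption. The proof in [15] is the closest earlier work, and the only proof at this generality that we know of. Under regularity assumptions on the nonlinearities, Golikov and Yang [8] proved $L^p$ convergence, also for non-Gaussian weights, and Yang and Littwin [16] obtained a rate. Wasserstein bounds for Lipschitz programs are proved in [1] without transposes, and in [10] for nondegenerate backward passes.

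**Approximate Message Passing (AMP).** Conditioning a Gaussian matrix on earlier products is due to Bolthausen [4] and Bayati and Montanari [2], and is also the basis of [15]. Our change of variables follows the reduction of first-order methods to AMP by Celentano, Montanari and Wu [5], and to orthogonal AMP by Montanari and Wu [9]. Reeves [12] gives a simple coupling proof for Lipschitz maps with nondegenerate limiting covariance. AMP with discontinuous denoisers is the subject of [11], whose hypotheses we have not compared with ours.

**Blocks of Coordinates.** Comparing a growing block of coordinates with a product measure is a classical idea [3, 6]. Transferring rare events by a second moment bound is the standard route to contiguity. Our contribution is to use this property as the induction hypothesis for a tensor program. The notation $\prec$ comes from [7], and Appendix D adapts Voiculescu's creation and annihilation operator argument [13].

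## 6 Conclusion

The Master Theorem follows from Gram–Schmidt, Gaussian conditioning, and one change of measure on blocks of coordinates. The same change of measure deals with both discontinuity and degeneracy, and it gives the optimal exponent in the rate. We have not treated the extensions in the appendices of [15] to rectangular matrices or to programs with scalars.

## A Mathematical Tools

**Notation.** A sequence is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. For a random scalar, vector or matrix $X$, we write $X\prec a$ if, for every $\varepsilon>0$, w.o.p. all entries of $X$ are at most $n^\varepsilon a$ in absolute value.

The standard Gaussian measure in any dimension is $\gamma$. Its coordinate functions are $\zeta_1,\zeta_2,\dots$, and $\langle f,g\rangle=\int fg\,d\gamma$. Functions are defined everywhere, and a function of $k$ coordinates is also regarded as a function of any further ones.

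An array $\xi\in\mathbb R^{n\times k}$ has columns $\xi^j$ and rows $\xi_\alpha$. We write $\xi_S$ for its rows in $S\subseteq[n]$, and $f(\xi)$ for the vector $(f(\xi_\alpha))_{\alpha\in[n]}$. Finally, $P_Y$ is the orthogonal projection onto the column space of $Y$, and $P_Y^\perp=I-P_Y$.

**Lemma A.1 (Gaussian Conditioning).** *Let $G$ be a standard Gaussian vector independent of a $\sigma$-algebra $\mathcal F_0$. For $t\ge1$, let $L_t$ be an $\mathcal F_{t-1}$-measurable linear map, and let $\mathcal F_t$ be generated by $\mathcal F_{t-1}$ and $L_tG$. Let $\Pi_t$ be the orthogonal projection onto $\bigcap_{s\le t}\ker L_s$. Then $(I-\Pi_t)G$ is $\mathcal F_t$-measurable, and $\Pi_tG\sim\mathcal N(0,\Pi_t)$ given $\mathcal F_t$.*

*Proof.* Induct on $t$, starting from $\Pi_0=I$. Given $\mathcal F_{t-1}$, the vector $(I-\Pi_{t-1})G$ is known, while $(\Pi_{t-1}-\Pi_t)G$ and $\Pi_tG$ are independent Gaussians. The map $L_t$ vanishes on the range of $\Pi_t$ and is injective on the range of $\Pi_{t-1}-\Pi_t$. So observing $L_tG$ is the same as observing $(\Pi_{t-1}-\Pi_t)G$, which leaves the law of $\Pi_tG$ unchanged. ∎

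**Lemma A.2 (Change of Measure).** *Let $X\sim\mathcal N(\delta,\Sigma)$ in any dimension, with $\|\delta\|_2\le\frac12$ and $\|\Sigma-I\|_F\le\frac12$. Then $\Pr(X\in E)\le\sqrt{2\gamma(E)}$ for every Borel set $E$.*

*Proof.* Rotate so that $\Sigma=\operatorname{Diag}(1+t_i)$, where $\sum t_i^2\le\frac14$. Let $\rho$ be the density of $X$ with respect to $\gamma$. Completing the square in each coordinate, and using $\prod(1-t_i^2)\ge1-\sum t_i^2$, we get

$$
\int\rho^2\,d\gamma=\prod_i\frac{\exp\big(\delta_i^2/(1-t_i)\big)}{\sqrt{1-t_i^2}}\le\frac{e^{1/2}}{\sqrt{3/4}}<2 .
$$

Apply Cauchy–Schwarz to $\int\mathbf 1_E\,\rho\,d\gamma$. ∎

## B Proof of the Master Theorem

We may assume that every $\sigma_W=1$. Indeed, write $W=\sigma_WW'$ with $W'$ of entry variance $1/n$, and move the factor $\sigma_W$ into a Nonlin line. This changes neither the vectors nor their limits in Box 1.

### B.1 The Induction Hypothesis

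**Definition B.1.** A random $n\times k$ array $\xi$, with $k$ fixed, is *locally Gaussian* if the following holds for every $\varepsilon\in(0,1)$. For all deterministic sequences of sets $S\subseteq[n]$ with $|S|\le n^{1-\varepsilon}$, and of Borel sets $E\subseteq\mathbb R^{S\times k}$,

$$
\gamma(E)\text{ is negligible}\quad\Longrightarrow\quad\Pr(\xi_S\in E)\text{ is negligible}.
$$

**Lemma B.2.** *Let $\xi$ be locally Gaussian and let $f$ be tame.*

- *(a) If $f=0$ almost everywhere, then $f(\xi)=0$ w.o.p.*
- *(b) $f(\xi)\prec1$.*
- *(c) $\frac1n\sum_\alpha f(\xi_\alpha)-\int f\,d\gamma\prec n^{-1/2}$.*

*Proof.* Suppose that for each $n$ we have at most $n$ pairs $(S,E)$ as in Definition B.1, with $\max\gamma(E)$ negligible. Apply the definition to the pair that maximizes $\Pr(\xi_S\in E)$, and take a union bound. This shows that w.o.p. none of the events $\xi_S\in E$ occurs.

For (a) and (b), let $S$ range over singletons, and take $E=\{f\ne0\}$ and $E=\{|f|>n^\varepsilon\}$ respectively. The first set is null. The second has negligible measure because $f$ has all Gaussian moments.

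For (c), assume $\int f\,d\gamma=0$. Partition $[n]$ into at most $3n^\varepsilon$ blocks $S$ of size at most $n^{1-\varepsilon}$, and let $E=\{u:|\sum_{\alpha\in S}f(u_\alpha)|>\sqrt n\}$. Under $\gamma$, the $2p$-th moment of this sum is at most $K_p|S|^p$, since only terms in which every index is repeated contribute. Hence $\gamma(E)\le K_pn^{-\varepsilon p}$ for every integer $p\ge1$. So w.o.p. every block sum is at most $\sqrt n$ in absolute value, and the full average is at most $3n^{\varepsilon-1/2}$. ∎

### B.2 Orthonormal Programs

**Definition B.3.** An *orthonormal program* of length $M$ starts from iid standard Gaussian vectors $\xi^1,\dots,\xi^{M_0}\in\mathbb R^n$, independent of the matrices. For each $M_0<k\le M$ it specifies a symbol $A_k\in\mathcal A$ and a tame function $e_k$ of $\zeta_1,\dots,\zeta_{k-1}$. With $I_A=\{k:A_k=A\}$, we require that $(e_k)_{k\in I_A}$ be orthonormal in $L^2(\gamma)$ for each $A$. The program generates

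$$
\xi^k=A_k\,e_k(\xi)-\sum_{i\in I_{A_k^\top}}\langle e_k,\zeta_i\rangle\,e_i(\xi).\tag{1}
$$

Since $\langle e_k,\zeta_i\rangle=0$ for $i\ge k$, only indices $i<k$ contribute. So (1) is a recursion.

**Proposition B.4.** *The array $\xi$ generated by an orthonormal program is locally Gaussian.*

*Proof.* We induct on the number of columns. The first $M_0$ columns have law $\gamma$. Let $k>M_0$, and suppose that $\xi^{<k}=(\xi^1,\dots,\xi^{k-1})$ is locally Gaussian. Let $\mathcal F$ be the $\sigma$-algebra it generates. Put $A=A_k$ and $h=e_k(\xi)$. With $j$ ranging over $I_A\cap[k-1]$ and $i$ over $I_{A^\top}\cap[k-1]$, define

$$
Y=[\,e_j(\xi)\,]_j,\qquad V=[\,e_i(\xi)\,]_i,\qquad U=[\,\xi^i\,]_i,\qquad c=(\langle e_k,\zeta_i\rangle)_i .
$$

These matrices have a fixed number of columns, and empty ones contribute zero below. We have $\xi^k=Ah-Vc$. Equation (1) at earlier indices gives two facts.

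- (i) The vector $h$ and the columns of $Y,V,U,AY$ are tame functions of $\xi^{<k}$, applied row by row.
- (ii) The columns of $A^\top V-U$ lie in the column space of $Y$.

**Step 1: The conditional law.** Write $h=Ya+h'$, where $a=(Y^\top Y)^+Y^\top h$ and $h'=P_Y^\perp h$. By (ii), $V^\top Ah'=U^\top h'$. Hence $P_VAh'=Vd$ with $d=(V^\top V)^+U^\top h'$, and

$$
\xi^k=\underbrace{AYa+V(d-c)}_{=:\,\delta}+P_V^\perp AP_Y^\perp h .
$$

The vector $\delta$ is $\mathcal F$-measurable by (i).

Apply Lemma A.1 to $G=(\sqrt n\,W)_{W\in\mathcal W}$ and the successive observations $A_le_l(\xi)$, $M_0<l<k$. Together with the initial vectors, these generate $\mathcal F$. Their common kernel is a product over the matrices. Its factor for $A$ is $\{B:BY=0,\ B^\top V=0\}$, and the orthogonal projection onto this factor is $B\mapsto P_V^\perp BP_Y^\perp$. So, given $\mathcal F$, the matrix $P_V^\perp AP_Y^\perp$ has the same law as if $A$ were sampled afresh. Therefore, given $\mathcal F$,

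$$
\xi^k\sim\mathcal N(\delta,\Sigma),\qquad\Sigma=\nu\,(I-P_V),\qquad\nu=\|h'\|_2^2/n .
$$

**Step 2: The size of the parameters.** By (i) and Lemma B.2(b), we have $Y,V,U,AY\prec1$. By orthonormality and Lemma B.2(c), each of

$$
\frac{Y^\top Y}n-I,\qquad\frac{V^\top V}n-I,\qquad\frac{Y^\top h}n,\qquad\frac{\|h\|_2^2}n-1,\qquad\frac{U^\top h}n-c
$$

is $\prec n^{-1/2}$. In particular, the two normalized Gram matrices are invertible w.o.p., and their inverses differ from $I$ by $\prec n^{-1/2}$. It follows that $a\prec n^{-1/2}$. Substituting $h'=h-Ya$ gives $\nu-1\prec n^{-1/2}$ and $d-c\prec n^{-1/2}$. Hence, entrywise,

$$
\delta\prec n^{-1/2},\qquad P_V=V(V^\top V)^+V^\top\prec n^{-1}.
$$

Now let $|S|\le n^{1-\varepsilon}$. Then

$$
\|\delta_S\|_2\prec|S|^{1/2}n^{-1/2}\le n^{-\varepsilon/2},\qquad
\|\Sigma_{SS}-I\|_F\prec|S|^{1/2}n^{-1/2}+|S|\,n^{-1}\le2n^{-\varepsilon/2}.
$$

So the event $\Omega\in\mathcal F$ that both norms are at most $\frac12$ holds w.o.p.

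**Step 3: Transferring rare events.** Let $E\subseteq\mathbb R^{S\times k}$ have negligible measure $\eta=\gamma(E)$. For $u\in\mathbb R^{S\times(k-1)}$, let $q(u)=\gamma\{w\in\mathbb R^S:(u,w)\in E\}$. By Fubini, $\int q\,d\gamma=\eta$. By Markov's inequality, $\gamma\{q>\sqrt\eta\}\le\sqrt\eta$, and this also holds when $\eta=0$. The induction hypothesis therefore gives $q(\xi^{<k}_S)\le\sqrt\eta$ w.o.p.

On $\Omega$, Lemma A.2 bounds the conditional probability of $(\xi^{<k}_S,\xi^k_S)\in E$ given $\mathcal F$ by $\sqrt{2q(\xi_S^{<k})}$. Thus

$$
\Pr\big((\xi^{<k}_S,\xi^k_S)\in E\big)\le\Pr(\Omega^c)+\Pr\big(q(\xi_S^{<k})>\sqrt\eta\big)+\sqrt2\,\eta^{1/4},
$$

which is negligible. ∎

### B.3 Reduction to an Orthonormal Program

**Lemma B.5.** *For every program as in Theorem 2.4, there are an orthonormal program with the same matrices and a tame function $Z^x$ on $\mathbb R^M$ for each vector $x$, such that $x=Z^x(\xi)$ w.o.p. As random variables on $(\mathbb R^M,\gamma)$, the $Z^x$ obey Box 1.*

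*Proof.* We go through the lines in order, lengthening the orthonormal program when needed.

**Initial vectors.** Realize $Z^{\mathcal V}$ as $\mu+L(\zeta_1,\dots,\zeta_{M_0})^\top$ with $L$ injective. Inverting this affine map on each initial slice defines iid standard Gaussian vectors $\xi^1,\dots,\xi^{M_0}$. Then $v=Z^v(\xi)$ almost surely for $v\in\mathcal V$.

**Nonlin.** Define the new function by ZNonlin. The required identity is inherited from the arguments of $\phi$.

**MatMul.** For a line $Ax$, form the tame function $r=Z^x-\sum_{j\in I_A}\langle Z^x,e_j\rangle e_j$.

- If $\langle r,r\rangle>0$, append an index $k$ with $A_k=A$ and $e_k=r/\langle r,r\rangle^{1/2}$.
- If $\langle r,r\rangle=0$, append nothing. Then $r(\xi)=0$ w.o.p., by Lemma B.2(a) and Proposition B.4 for the orthonormal program built so far.

In both cases, with the updated $I_A$, we have $Z^x=\sum_{j\in I_A}\langle Z^x,e_j\rangle e_j$ in $L^2(\gamma)$, and $x=\sum_{j\in I_A}\langle Z^x,e_j\rangle e_j(\xi)$ w.o.p. Multiply the last identity by $A$ and use (1) for each $Ae_j(\xi)$. This gives $Ax=Z^{Ax}(\xi)$ w.o.p., where we define $Z^{Ax}=\hat Z^{Ax}+\dot Z^{Ax}$ by

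$$
\hat Z^{Ax}=\sum_{j\in I_A}\langle Z^x,e_j\rangle\,\zeta_j,\qquad
\dot Z^{Ax}=\sum_{i\in I_{A^\top}}\langle Z^x,\zeta_i\rangle\,e_i .\tag{2}
$$

These formulas stay valid as the index sets grow. Later $e_j$ with $j\in I_A$ are orthogonal to $Z^x$, and every $\zeta_i$ created after $x$ is independent of $Z^x$.

**ZHat holds.** The sets $I_A$ are disjoint from each other and from $[M_0]$, which gives the required independence. Parseval's identity gives $\langle\hat Z^{Ax},\hat Z^{Ay}\rangle=\langle Z^x,Z^y\rangle$.

**ZDot holds.** At the line $Ax$, the $e_i$ with $i\in I_{A^\top}$ span the same subspace of $L^2(\gamma)$ as $Z^{y^1},\dots,Z^{y^s}$. So $\dot Z^{Ax}=\sum_lw_lZ^{y^l}$ for some $w\in\mathbb R^s$. By (2),

$$
(Cw)_l=\langle Z^{y^l},\dot Z^{Ax}\rangle=\sum_{i\in I_{A^\top}}\langle Z^{y^l},e_i\rangle\langle Z^x,\zeta_i\rangle=\langle\hat Z^{A^\top y^l},Z^x\rangle=b_l .
$$

Thus $w-C^+b\in\ker C$. A combination of the $Z^{y^l}$ with coefficients in $\ker C$ vanishes almost surely, so ZDot follows. The same argument applies if the list omits the products computed later than $x$, since their indices contribute nothing to (2). ∎

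**Proof of Theorem 2.4.** The function $f=\psi(Z^{h^1},\dots,Z^{h^m})$ is tame. By Lemma B.5, w.o.p.

$$
\Delta_n=\frac1n\sum_{\alpha=1}^nf(\xi_\alpha)-\int f\,d\gamma .
$$

Proposition B.4 and Lemma B.2(c) give $\Delta_n\prec n^{-1/2}$, which is the tail bound. Almost sure convergence follows by Borel–Cantelli. ∎

## C Convergence in Mean

**Proof of Corollary 2.5.** Let $R$ be one plus the largest absolute entry of the initial vectors and matrices. Then $\mathbb ER^q=O(n^2)$ for each $q$. Since $\|Ax\|_\infty\le nR\|x\|_\infty$ and all the functions are tame, $|\Delta_n|\le K(nR)^K$ for some constant $K$. So $\mathbb E|\Delta_n|^{2p}$ grows at most polynomially in $n$. By Cauchy–Schwarz,

$$
\mathbb E|\Delta_n|^p\le n^{p(\varepsilon-1/2)}+\big(\mathbb E|\Delta_n|^{2p}\big)^{1/2}\Pr\big(|\Delta_n|>n^{\varepsilon-1/2}\big)^{1/2},
$$

and the last term is negligible by Theorem 2.4.

By Jensen's inequality, $\mathbb E[\Delta_n\mid\mathcal B_n]$ satisfies the same $L^p$ bounds. Taking $p=8$ and $\varepsilon=\frac14$ makes the moments summable, which gives almost sure convergence. ∎

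## D Proving the Free Independence Principle

**Proof of Theorem 3.1.** As before, assume every $\sigma_W=1$. Add an independent standard Gaussian initial vector $z$. Let $B$ be any fixed polynomial in the matrices of all the collections. We can compute $Bz$ by appending lines to $\pi$, and $\frac1n\operatorname{tr}B$ is the expectation of $\frac1nz^\top Bz$ over $z$ alone. So Corollary 2.5 gives

$$
\tfrac1n\operatorname{tr}B\to\tau(B):=\langle Z^z,Z^{Bz}\rangle\quad\text{almost surely.}
$$

Expanding the product in the theorem, it suffices to prove $\tau(B_t\cdots B_1)=0$ when every $\tau(B_i)=0$.

Run the construction of Lemma B.5, giving $z$ its own coordinate. Call an index *new* if it belongs to $z$ or is created by an appended line, and *old* otherwise. Define three kinds of subspaces:

- $\mathcal G$ is the span of the new $\zeta_j$.
- $\mathcal G_W\subseteq\mathcal G$ is the span of the new $\zeta_j$ with $j\in I_W\cup I_{W^\top}$.
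- $\mathcal H$ is the span of the products $g\zeta_j$, with $j$ new and $g$ a tame function of the old coordinates.

The space $\mathcal H$ is orthogonal to every old $e_j$ and old $\zeta_j$. Each appended line is a MatMul, a linear combination, or a multiplication by an element of $\mathcal D(\pi)$. By induction using (2), the limits of all appended vectors and all new $e_j$ lie in $\mathcal H$, and only new indices contribute to (2) on appended lines.

**Claim 1.** *If $Z^x\in\mathcal G$, $B\in\mathcal D(\pi)$ and $\tau(B)=0$, then $Z^{Bx}\perp\mathcal G$.*

Here $Z^{Bx}=gZ^x$, where $g$ is independent of $\mathcal G$ and has mean $\tau(B)=0$. The claim follows.

**Claim 2.** *If $Z^x\in\mathcal H$, $Z^x\perp\mathcal G_W$, and $B$ is a polynomial in $W,W^\top$, then $Z^{Bx}-\tau(B)Z^x\in\mathcal G_W$.*

By linearity, take $B=R_s\cdots R_1$ with each $R_l\in\{W,W^\top\}$. Put $x_0=x$ and $x_l=R_lx_{l-1}$. We show by induction that $Z^{x_l}$ is a linear combination of $Z^x,\hat Z^{x_1},\dots,\hat Z^{x_l}$, with coefficients depending only on the word $R_l\cdots R_1$. By (2),

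$$
Z^{x_{l+1}}=\hat Z^{x_{l+1}}+TZ^{x_l},\qquad Tf:=\sum_{i\in I_{R_{l+1}^\top}}\langle f,\zeta_i\rangle\,e_i .
$$

We have $TZ^x=0$ by hypothesis. For $m\le l$, formula (2) gives $T\hat Z^{x_m}=Z^{x_{m-1}}$ if $R_m=R_{l+1}^\top$, and $T\hat Z^{x_m}=0$ otherwise. This completes the induction. Each $\hat Z^{x_m}$ lies in $\mathcal G_W$, so $Z^{Bx}-\kappa Z^x\in\mathcal G_W$ for a constant $\kappa$ depending only on $B$. Taking $x=z$ shows that $\kappa=\tau(B)$, which proves the claim.

Now apply the centered $B_1,\dots,B_t$ to $z$ in turn. The variable $Z^z$ lies in $\mathcal G$, and it and the spaces $\mathcal G_W$ are mutually orthogonal. By Claim 2, a factor from $\{W,W^\top\}$ produces a limit in $\mathcal G_W$. By Claim 1, a diagonal factor produces a limit orthogonal to $\mathcal G$. Consecutive factors come from different collections, so each output satisfies the hypothesis needed for the next factor. The final limit is orthogonal to $Z^z$ in either case, and hence $\tau(B_t\cdots B_1)=0$. ∎
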